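\documentclass[a4paper,10pt]{amsproc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{problem}{Problem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\M}{\mathcal{M}_2^+}
\newcommand{\G}{\mathsf{G}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\KL}[2]{\mathsf{D}(#1\,\|\,#2)}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ran}{ran}

\title[Unbalanced transport and density control by principal angles]{Solving Gaussian Unbalanced Optimal Transport and Density Control by Principal Angles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Nakashima, Ganguly and Kashima showed that unbalanced optimal transport (UOT) and unbalanced density control (UDC) with Gaussian references reduce exactly to Gaussian candidates, and are solved globally by a finite-dimensional program and a formula for the mass. We give one short proof for both problems. Changing the reference measures in the Kullback--Leibler penalties adds a quadratic polynomial to the cost. One choice of references gives the Gaussian reduction. A second choice, obtained by bisecting the principal angles between two subspaces, writes the objective as a constant plus three nonnegative terms that vanish together at exactly one measure. The proof needs only the singular value decomposition and textbook properties of Gaussian vectors. It also shows that the UDC optimizer is unique, explicit and always deterministic, which removes a positivity hypothesis from the earlier result.
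\end{abstract}

\maketitle

\section{Introduction}

Optimal transport moves one measure onto another of the same mass at least cost. In \emph{unbalanced} optimal transport (UOT) the two measures are only references, and a plan pays a Kullback--Leibler (KL) penalty when its marginals depart from them \cite{LMS18}. Nakashima, Ganguly and Kashima \cite{NGK26} introduced a version in which the mass is carried by a discrete-time linear system, called \emph{unbalanced density control} (UDC).

Their main result concerns Gaussian references and has two parts, each proved for both problems. The \emph{Gaussian reduction} says that every feasible solution can be replaced, at no extra cost, by a Gaussian one built from its moments. The \emph{global solution} says that an optimizer exists and is produced by a finite-dimensional program followed by a formula for the mass. This article reproves both parts in full. The entropy-regularized variants in \cite{NGK26} are not considered.

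\subsection{Motivations}
The proofs in \cite{NGK26} use a different tool at each stage. For UOT, the reduction rests on Gelbrich's inequality \cite{Gel90} and the maximum-entropy property of Gaussians, and existence comes from the general theory in \cite{LMS18}. For UDC, the reduction adds two inductions on moments, and existence comes from coercivity estimates for a semidefinite program of covariance-steering type \cite{BB22,LRT25}. The Karush--Kuhn--Tucker (KKT) conditions then show that the optimal policy is deterministic, provided that all optimal state covariances are positive definite.

The closest other work is that of Yang and Zhang \cite{YZ26a}, who solve UOT in closed form and allow unequal penalty weights, which we do not. They credit the optimal value for equal weights to \cite{Jan21}; the entropic problem was solved in \cite{JMPC20}. Their proof treats mass, means and covariances separately. It differentiates the Bures distance, solves a Riccati equation, checks that the resulting covariances are positive definite, and verifies a quadratic dual certificate. It does not cover UDC, where some pairs of endpoints may not be joined by any trajectory.

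\subsection{Natural questions}
\begin{enumerate}
\item[(Q-a)] Can one argument handle UOT and UDC, with no controllability assumption?
\item[(Q-b)] Can the optimizer be found without compactness estimates, KKT conditions or a Riccati equation?
\item[(Q-c)] Is the optimal UDC policy always deterministic?
\end{enumerate}
The answer to each question is yes.

\subsection{Contributions}
\begin{enumerate}
\item \textbf{One identity for both reductions.} Lemma~\ref{lem:ref} gives \cite[Theorems 1 and 4]{NGK26}, with exact remainders, as Theorems~\ref{thm:red-uot} and~\ref{thm:red-udc}. For UDC we replace the whole trajectory by a Gaussian at once, so no moment recursion has to be checked.
\item \textbf{The optimizer from one singular value decomposition.} The main new step is Lemma~\ref{lem:bis}, which constructs the optimizer together with its certificate. Existence \cite[Proposition 1, Corollary 2]{NGK26} and uniqueness follow in Theorems~\ref{thm:sol} and~\ref{thm:sol-udc}. Corollary~\ref{cor:alg} recovers the finite-dimensional programs and the mass formula \cite[Theorem 2, Proposition 4, Corollaries 1 and 3]{NGK26}.
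\item \textbf{Unconditional determinism.} Theorem~\ref{thm:sol-udc} proves both the positivity hypothesis and the conclusion of \cite[Theorem 5]{NGK26}.
\end{enumerate}

Several ingredients are borrowed. Lemma~\ref{lem:ref} is the identity behind Csisz\'ar's Pythagorean theorem \cite{Csi75}. Its use for Gaussian marginals, and the idea of a quadratic certificate, appear in \cite{YZ26a}. The square completed in Theorem~\ref{thm:red-uot} is classical; compare \cite{KS84}. Matching the moments of a joint law is the usual device in the entropic problem, as in \cite[Theorem 3]{NGK26}. Principal angles are due to Jordan \cite{Jor75} and, as canonical correlations, to Hotelling \cite{Hot36}. For UOT their squared cosines are the eigenvalues of the ``ridge product'' in the value formula of \cite[Corollary 2.4]{YZ26b}. Adapting the inner product to the data is familiar from Brascamp--Lieb theory; see \cite{Bar98}. Lemma~\ref{lem:path} is the Derman--Strauch argument \cite{DS66}, and the proof of Theorem~\ref{thm:sol-udc} is a linear form of the principle that optimal trajectories do not cross \cite[Chapter 8]{Vil09}.

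\medskip
\noindent\textbf{Organization:} The problems are stated in \S\ref{sec:form}. We solve a slightly generalized UOT problem in \S\ref{sec:uot} and deduce the results on UDC in \S\ref{sec:udc}. A numerical check is given in \S\ref{sec:num}.

\section{Problem formulation}\label{sec:form}

\subsection{Notation and reference measures}
We write $\M(V)$ for the finite nonnegative Borel measures with finite second moments on a finite-dimensional space $V$. Means and covariances refer to the normalized measure. The \emph{law} of a map $f$ under $\rho$ is the pushforward $f_\#\rho$, without normalization. A \emph{quadratic} is a polynomial of degree at most two, and $\|\cdot\|$ is the standard Euclidean norm. For $\sigma\ll\mu$, the KL divergence is
\[
\KL{\sigma}{\mu}:=\int\log\frac{\dd\sigma}{\dd\mu}\,\dd\sigma-\int\dd\sigma+\int\dd\mu ,
\]
and it is $+\infty$ otherwise.\footnote{The two mass terms have the opposite signs in the displayed definition in \cite{NGK26}. The computations there use the standard convention adopted here.} Since $r\log r-r+1>0$ for $r\ne1$, the divergence is nonnegative and vanishes only if $\sigma=\mu$.

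A Gaussian measure $c\,\N(m,\Sigma)$ is \emph{nondegenerate} if $c>0$ and $\Sigma\succ0$. We denote such a measure and its density by the same letter. For $0\neq\sigma\in\M(V)$, let $\G\sigma$ be the possibly degenerate Gaussian measure with the same mass, mean and covariance as $\sigma$. Every quadratic has the same integral under $\sigma$ and $\G\sigma$, and $\G$ commutes with linear pushforwards.

Throughout, we fix $\gamma>0$ and nondegenerate Gaussian references on $\R^d$,
\[
\alpha=c_\alpha\N(m_\alpha,\Sigma_\alpha),\qquad \beta=c_\beta\N(m_\beta,\Sigma_\beta).
\]

\subsection{UOT problem}
Let $\pi_1,\pi_2$ denote the marginals of a plan $\pi\in\M(\R^d\times\R^d)$.

\begin{problem}[UOT]\label{prob:uot}
Minimize over all plans
\[
J_1(\pi):=\int\|x_2-x_1\|^2\,\dd\pi+\gamma\KL{\pi_1}{\alpha}+\gamma\KL{\pi_2}{\beta}.
\]
\end{problem}

\subsection{Dynamical formulation}
Consider the system $x_{t+1}=Ax_t+Bu_t$ for $1\le t<T$, where $A\in\R^{d\times d}$ is nonsingular, as in \cite{NGK26}, and $B\in\R^{d\times d'}$ is arbitrary. A \emph{pair} $(\pi_1,\mathbf U)$ consists of a finite measure $\pi_1$ on $\R^d$ and probability kernels $U_t(\dd u\,|\,x)$, $1\le t<T$. Its state measures are given by
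\begin{equation}\label{eq:rec}
\pi_{t+1}=(Ax+Bu)_\#\bigl(\pi_t(\dd x)\,U_t(\dd u\,|\,x)\bigr).
\end{equation}
The pair is \emph{admissible} if every $\pi_t$ lies in $\M(\R^d)$ and the control cost below is finite.

\begin{problem}[UDC]\label{prob:udc}
Minimize over all admissible pairs
\[
J_2(\pi_1,\mathbf U):=\sum_{t=1}^{T-1}\iint\|u\|^2\,U_t(\dd u\,|\,x)\,\pi_t(\dd x)+\gamma\KL{\pi_1}{\alpha}+\gamma\KL{\pi_T}{\beta}.
\]
\end{problem}

\section{Global Solutions to UOT}\label{sec:uot}

We work in a setting that will also contain UDC. Let $V=\R^d\times\R^k$, let $F\in\R^{d\times d}$ be nonsingular, and let $H\in\R^{d\times k}$. The \emph{endpoints} of $z=(x,u)\in V$ are
\[
Pz:=x,\qquad Qz:=Fx+Hu .
\]
For $\rho\in\M(V)$, put
\[
J(\rho):=\int\|u\|^2\,\dd\rho+\gamma\KL{P_\#\rho}{\alpha}+\gamma\KL{Q_\#\rho}{\beta}.
\]
Problem~\ref{prob:uot} is the case $k=d$, $F=H=I$, written in the coordinates $(x_1,x_2)=(Pz,Qz)$. We collect the data in the quadratic
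\[
W(z):=\gamma^{-1}\|u\|^2-\log\alpha(Pz)-\log\beta(Qz).
\]

\begin{lemma}[Change of references]\label{lem:ref}
Let $\mu,\nu$ be nondegenerate Gaussian measures on $\R^d$, both of mass $c$. Define the quadratic $h(z):=W(z)+\log\mu(Pz)+\log\nu(Qz)$. Then, for every $\rho\in\M(V)$,
\[
\gamma^{-1}J(\rho)=c_\alpha+c_\beta-2c+\int h\,\dd\rho+\KL{P_\#\rho}{\mu}+\KL{Q_\#\rho}{\nu}.
\]
\end{lemma}

\begin{proof}
Let $\sigma=P_\#\rho$. The measures $\alpha$ and $\mu$ have the same null sets, and the quadratic $\log(\mu/\alpha)$ is $\sigma$-integrable. Splitting the logarithm in the definition gives, in $[0,+\infty]$,
\[
\KL{\sigma}{\alpha}=\KL{\sigma}{\mu}+\int\log(\mu/\alpha)\,\dd\sigma+c_\alpha-c .
\]
Substitute this, and the same identity for $Q_\#\rho$, $\beta$ and $\nu$, into $J$.
\end{proof}

\subsection{Restriction to Gaussian marginals}
For $c>0$ and $\Sigma_1,\Sigma_2\succ0$, let
\[
\Gamma:=\Sigma_1^{-1/2}\bigl(\Sigma_1^{1/2}\Sigma_2\Sigma_1^{1/2}\bigr)^{1/2}\Sigma_1^{-1/2}\succ0,\qquad \tau:=m_2-\Gamma m_1 .
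\]
Since $\Gamma\Sigma_1\Gamma=\Sigma_2$, the map $x_2=\Gamma x_1+\tau$ induces a plan with marginals $c\,\N(m_1,\Sigma_1)$ and $c\,\N(m_2,\Sigma_2)$. We call it their \emph{affine coupling}.

If a nonzero plan has finite cost, its marginals have densities, so their covariances are positive definite. The next theorem therefore applies to it.

\begin{theorem}[Gaussian reduction for UOT]\label{thm:red-uot}
Let $\pi$ be a nonzero plan with positive definite marginal covariances, and let $\pi^{\rm G}$ be the affine coupling of $\G\pi_1$ and $\G\pi_2$. With $g:=\|\Gamma^{-1/2}(x_2-\Gamma x_1-\tau)\|^2$, we have
\[
J_1(\pi)=J_1(\pi^{\rm G})+\int g\,\dd\pi+\gamma\KL{\pi_1}{\G\pi_1}+\gamma\KL{\pi_2}{\G\pi_2}.
\]
Hence $J_1(\pi^{\rm G})\le J_1(\pi)$, with equality if and only if $\pi=\pi^{\rm G}$.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:ref} with $\mu=\G\pi_1$ and $\nu=\G\pi_2$ to both plans, and subtract. In each of $\gamma h$ and $g$, the only term containing both variables is $-2x_1^\top x_2$. So $\gamma h-g$ is a quadratic in $x_1$ plus a quadratic in $x_2$, and has the same integral under $\pi$ and $\pi^{\rm G}$. Since $\int g\,\dd\pi^{\rm G}=0$, the identity follows. If the remainder vanishes, then $\pi$ is carried by the graph $x_2=\Gamma x_1+\tau$ and has first marginal $\G\pi_1$, so $\pi=\pi^{\rm G}$.
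\end{proof}

\subsection{Explicit solution}
We now choose $\mu$ and $\nu$ so that $h$ is nonnegative and vanishes on a measure whose endpoint laws are $\mu$ and $\nu$. The Hessian of $W$ is the inner product
\begin{equation}\label{eq:ip}
\ip{z}{z'}:=\tfrac{2}{\gamma}\,u^\top u'+(Pz)^\top\Sigma_\alpha^{-1}Pz'+(Qz)^\top\Sigma_\beta^{-1}Qz'
\end{equation}
on $V$. Thus $W$ has a unique minimizer $z_0$, and
\begin{equation}\label{eq:W}
W(z)=W(z_0)+\tfrac12\ip{z-z_0}{z-z_0}.
\end{equation}
Lengths and orthogonality in $V$ refer to \eqref{eq:ip}.

\begin{lemma}[Bisecting subspace]\label{lem:bis}
There is a linear map $Z:\R^d\to V$ such that $PZ$ and $QZ$ are invertible and the quadratic form
\begin{equation}\label{eq:R}
R(z):=\ip{z}{z}-\|(PZ)^{-1}Pz\|^2-\|(QZ)^{-1}Qz\|^2
\end{equation}
is nonnegative and vanishes exactly on the range of $Z$.
\end{lemma}

\begin{proof}
Since $P$ and $Q$ are onto, $(\ker P)^\perp$ and $(\ker Q)^\perp$ have dimension $d$. Take an orthonormal basis of each, and apply the singular value decomposition to the matrix of inner products between the two bases. This gives orthonormal bases $(p_i)$ of $(\ker P)^\perp$ and $(q_i)$ of $(\ker Q)^\perp$ with
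\[
\ip{p_i}{q_j}=r_i\delta_{ij},\qquad 0\le r_i\le1 .
\]
Every $r_i$ is positive. Otherwise $p_i=(x,u)$ is orthogonal to all $q_j$, so $Qp_i=0$. As $(0,u)\in\ker P$, we get $0=\ip{p_i}{(0,u)}=\frac2\gamma\|u\|^2$. Then $Fx=Qp_i=0$, so $p_i=0$, a contradiction.

Define
\[
e_i^\pm:=\frac{p_i\pm q_i}{\sqrt{2(1+r_i)}},\qquad Zs:=\sqrt2\,\sum_{i=1}^d s_i\,e_i^+ .
\]
Then $\ip{p_i}{Zs}=\ip{q_i}{Zs}=\sqrt{1+r_i}\,s_i$. The equation $PZs=Pz$ says that $Zs-z$ is orthogonal to all $p_i$, so its unique solution is $s_i=\ip{p_i}{z}/\sqrt{1+r_i}$. The same holds for $Q$ and the $q_i$. Hence $PZ$ and $QZ$ are invertible, and
\[
R(z)=\ip zz-\sum_{i}\frac{\ip{p_i}{z}^2+\ip{q_i}{z}^2}{1+r_i}
=\ip zz-\sum_i\ip{e_i^+}{z}^2-\sum_i\ip{e_i^-}{z}^2 .
\]
The $2d$ vectors $e_i^\pm$ are pairwise orthogonal. Each $e_i^+$ has length $1$, while $e_i^-$ has squared length $(1-r_i)/(1+r_i)<1$. Extend the $e_i^+$ and the normalized nonzero $e_i^-$ to an orthonormal basis of $V$. In this basis $R$ is diagonal, with entry $0$ at each $e_i^+$ and a positive entry at every other basis vector.
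\end{proof}

Let $\rho^*$ be the image of $c^*\N(0,I_d)$ under $s\mapsto z_0+Zs$, where
\begin{equation}\label{eq:c}
c^*:=\Bigl((2\pi)^d\,|\det(PZ)\det(QZ)|\;e^{-W(z_0)}\Bigr)^{1/2}.
\end{equation}

\begin{theorem}[Global solution]\label{thm:sol}
For every $\rho\in\M(V)$,
\begin{equation}\label{eq:main}
\gamma^{-1}J(\rho)=c_\alpha+c_\beta-2c^*+\frac12\int R(z-z_0)\,\dd\rho
+\KL{P_\#\rho}{P_\#\rho^*}+\KL{Q_\#\rho}{Q_\#\rho^*}.
\end{equation}
The Gaussian measure $\rho^*$ is the unique minimizer of $J$, and $J(\rho^*)=\gamma(c_\alpha+c_\beta-2c^*)$. In particular, Problem~\ref{prob:uot} has exactly one solution.
\end{theorem}

\begin{proof}
Take $\mu=P_\#\rho^*$ and $\nu=Q_\#\rho^*$ in Lemma~\ref{lem:ref}. We have
\[
\log\mu(Pz)=\log\frac{c^*}{(2\pi)^{d/2}|\det(PZ)|}-\frac12\|(PZ)^{-1}P(z-z_0)\|^2,
\]
and likewise for $\log\nu(Qz)$. Add these two expressions to \eqref{eq:W}. The constants cancel by \eqref{eq:c}, leaving $h(z)=\frac12R(z-z_0)$. This proves \eqref{eq:main}.

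The last three terms of \eqref{eq:main} are nonnegative and vanish at $\rho^*$. If they vanish at $\rho$, then $\rho$ is carried by $z_0+\ran Z$ and $P_\#\rho=P_\#\rho^*$. Since $P$ maps this affine space bijectively onto $\R^d$, it follows that $\rho=\rho^*$.
\end{proof}

\section{Global Solutions to UDC}\label{sec:udc}

Identify a trajectory with $z=(x_1,u)$, where $u=(u_1,\dots,u_{T-1})$. Each $x_t$ and $u_t$ is then a linear function of $z$. The maps $P=x_1$ and $Q=x_T$ have the form required in \S\ref{sec:uot}, with $k=(T-1)d'$ and $F=A^{T-1}$.

We say that a finite measure $\rho$ on $V$ \emph{represents} a pair $(\pi_1,\mathbf U)$ if, under $\rho$, the law of $x_1$ is $\pi_1$ and each $U_t$ is a conditional law of $u_t$ given $x_t$. No Markov property is required of $\rho$.

\begin{lemma}[Policies and trajectory measures]\label{lem:path}
Every pair is represented by some $\rho$. Under any such $\rho$, the law of $x_t$ is $\pi_t$. The pair is admissible if and only if $\rho\in\M(V)$, and then $J_2(\pi_1,\mathbf U)=J(\rho)$.
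\end{lemma}

\begin{proof}
The measure $\pi_1(\dd x_1)\,U_1(\dd u_1|x_1)\cdots U_{T-1}(\dd u_{T-1}|x_{T-1})$ represents the pair. Under any representing measure, the laws of the $x_t$ start at $\pi_1$ and obey \eqref{eq:rec}, because $x_{t+1}=Ax_t+Bu_t$. They are therefore the $\pi_t$, and the control cost is $\int\|u\|^2\,\dd\rho$. The remaining claims follow.
\end{proof}

\subsection{Gaussian reduction for UDC}
Suppose that $(x_t,u_t)$ is Gaussian with mean $(m_t,v_t)$ and covariance
\[
C_t=\begin{bmatrix}\Sigma_t&S_t^\top\\ S_t&Y_t\end{bmatrix}\succeq0 .
\]
Since $\ker\Sigma_t\subset\ker S_t$, the Moore--Penrose inverse satisfies $S_t\Sigma_t^\dagger\Sigma_t=S_t$. So $u_t-S_t\Sigma_t^\dagger x_t$ is uncorrelated with $x_t$, and hence independent of it. This gives the usual conditional law of $u_t$ given $x_t=x$:
\begin{equation}\label{eq:pol}
U_t^{\rm G}(\cdot\,|\,x):=\N\bigl(v_t+S_t\Sigma_t^\dagger(x-m_t),\;Y_t-S_t\Sigma_t^\dagger S_t^\top\bigr).
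\end{equation}

\begin{theorem}[Gaussian reduction for UDC]\label{thm:red-udc}
Let $(\pi_1,\mathbf U)$ be admissible with $\pi_1\ne0$. Define $\mathbf U^{\rm G}$ by \eqref{eq:pol}, using the mean and covariance of $\pi_t(\dd x)\,U_t(\dd u\,|\,x)$. Then $(\G\pi_1,\mathbf U^{\rm G})$ is admissible and $J_2(\G\pi_1,\mathbf U^{\rm G})\le J_2(\pi_1,\mathbf U)$. If the right side is finite, the difference equals
\[
\gamma\KL{\pi_1}{\G\pi_1}+\gamma\KL{\pi_T}{\G\pi_T}.
\]
\end{theorem}

\begin{proof}
Let $\rho$ represent $(\pi_1,\mathbf U)$. Under $\G\rho$, each $(x_t,u_t)$ is Gaussian with unchanged moments, so $\G\rho$ represents $(\G\pi_1,\mathbf U^{\rm G})$. By Lemma~\ref{lem:path}, this pair is admissible and the two costs are $J(\G\rho)$ and $J(\rho)$.

We may assume $J(\rho)<\infty$. Then $\pi_1$ and $\pi_T$ have densities, so the endpoint laws $\mu=\G\pi_1$ and $\nu=\G\pi_T$ of $\G\rho$ are nondegenerate. Apply Lemma~\ref{lem:ref} to $\rho$ and $\G\rho$, and subtract. The integrals of the quadratic $h$ cancel, which leaves the stated difference.
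\end{proof}

\subsection{Existence and structure of the solution}
Let $z_0$, $Z$ and $c^*$ be as in \S\ref{sec:uot}. Write the trajectory $z_0+Zs$ as
\[
x_t=m_t^*+\Phi_t s,\qquad u_t=v_t^*+\Psi_t s\qquad(s\in\R^d).
\]

\begin{theorem}[Global solution of UDC]\label{thm:sol-udc}
The matrices $\Phi_1,\dots,\Phi_T$ are invertible. Problem~\ref{prob:udc} is solved by the initial measure $c^*\N(m_1^*,\Phi_1\Phi_1^\top)$ and the deterministic feedback
\begin{equation}\label{eq:fb}
u_t=v_t^*+\Psi_t\Phi_t^{-1}(x_t-m_t^*).
\end{equation}
The state measures are the nondegenerate Gaussians $c^*\N(m_t^*,\Phi_t\Phi_t^\top)$. The solution is unique, up to changing the kernels on Lebesgue null sets of states.
\end{theorem}

\begin{proof}
Suppose $\Phi_ts=0$, so that the trajectory $z=Zs$ is at the origin at time $t$. Obtain $z'$ from $z$ by setting $u_t,\dots,u_{T-1}$ to zero, and put $z''=z-z'$. Then $Qz'=0$ and $Pz''=0$, and the controls of $z'$ and $z''$ act at disjoint times. By \eqref{eq:ip} and \eqref{eq:R}, $R$ is the sum of $\frac2\gamma\|u\|^2$, a quadratic form in $Pz$, and a quadratic form in $Qz$. Hence
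\[
0=R(z)=R(z')+R(z'').
\]
Lemma~\ref{lem:bis} now gives $z'\in\ran Z\cap\ker Q=\{0\}$. So $PZs=Pz'=0$, and $s=0$. Thus $\Phi_t$ is invertible.

It follows that \eqref{eq:fb} holds $\rho^*$-almost everywhere, so $\rho^*$ represents the stated pair. By Lemma~\ref{lem:path} and Theorem~\ref{thm:sol}, this pair is optimal, and every optimal pair is represented by $\rho^*$. This determines each $\pi_t$, and determines $U_t(\cdot\,|\,x)$ for $\pi_t$-almost every $x$.
\end{proof}

\subsection{Optimization methods for UOT and UDC}
It remains to recover the two algorithms of \cite{NGK26}. Put
\[
\kappa_\alpha(m,\Sigma):=\tfrac12\bigl((m-m_\alpha)^\top\Sigma_\alpha^{-1}(m-m_\alpha)+\tr(\Sigma_\alpha^{-1}\Sigma)-\log\det\Sigma\bigr),
\]
and define $\kappa_\beta$ likewise. Each algorithm first minimizes a function $f$ of a list $\theta$ of moments whose endpoint covariances are positive definite. For UOT, $\theta=(m_1,\Sigma_1,m_2,\Sigma_2)$ and
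\[
f(\theta)=\|m_2-m_1\|^2+\tr\bigl(\Sigma_1+\Sigma_2-2(\Sigma_1^{1/2}\Sigma_2\Sigma_1^{1/2})^{1/2}\bigr)+\gamma\kappa_\alpha(m_1,\Sigma_1)+\gamma\kappa_\beta(m_2,\Sigma_2).
\]
For UDC, $\theta$ lists all the $m_t,\Sigma_t,v_t,S_t,Y_t$, and
\[
f(\theta)=\sum_{t=1}^{T-1}\bigl(\|v_t\|^2+\tr Y_t\bigr)+\gamma\kappa_\alpha(m_1,\Sigma_1)+\gamma\kappa_\beta(m_T,\Sigma_T)
\]
is minimized subject to $C_t\succeq0$, $m_{t+1}=Am_t+Bv_t$ and $\Sigma_{t+1}=[A\;B]\,C_t\,[A\;B]^\top$.

A mass $c>0$ and a feasible $\theta$ define a \emph{candidate} $(c,\theta)$. For UOT it is the affine coupling of the measures $c\,\N(m_i,\Sigma_i)$. For UDC it is the initial measure $c\,\N(m_1,\Sigma_1)$ with the policy \eqref{eq:pol}; the constraints ensure that $(x_t,u_t)$ then has law $c\,\N((m_t,v_t),C_t)$ at every step. In both cases the candidate has moments $\theta$.

\begin{corollary}[Reduced programs and optimal mass]\label{cor:alg}
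For either problem, $f$ has a unique minimizer $\theta^*$, and the candidate $(c^*,\theta^*)$ is the global optimizer. With $p^*:=f(\theta^*)$ and $L:=\log\det\Sigma_\alpha+\log\det\Sigma_\beta-2d$,
\[
c^*=\sqrt{c_\alpha c_\beta}\,\exp\Bigl(-\frac{p^*}{2\gamma}-\frac L4\Bigr).
\]
For UDC, $\theta^*$ satisfies $\Sigma_t\succ0$ for $t\le T$ and $Y_t=S_t\Sigma_t^{-1}S_t^\top$ for $t<T$.
\end{corollary}

\begin{proof}
The cost of a candidate is a Gaussian integral of a quadratic. For UOT, note that $\tr(\Gamma\Sigma_1)=\tr\bigl((\Sigma_1^{1/2}\Sigma_2\Sigma_1^{1/2})^{1/2}\bigr)$. In both cases the cost equals $cf(\theta)+\psi(c)$, where
\[
\psi(c):=\gamma\Bigl(\frac{cL}{2}+c\log\frac{c^2}{c_\alpha c_\beta}-2c+c_\alpha+c_\beta\Bigr).
\]
The unique optimizer is a candidate $(c^*,\theta^*)$. For UOT this is the equality case of Theorem~\ref{thm:red-uot}, and for UDC it is Theorem~\ref{thm:sol-udc}. Comparison with the candidates $(c^*,\theta)$ shows that $\theta^*$ is the unique minimizer of $f$. Comparison with the candidates $(c,\theta^*)$ gives $p^*+\psi'(c^*)=0$, which is the mass formula. Finally, for UDC we have $\Sigma_t=\Phi_t\Phi_t^\top$, $S_t=\Psi_t\Phi_t^\top$ and $Y_t=\Psi_t\Psi_t^\top$, with $\Phi_t$ invertible.
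\end{proof}

\section{A numerical check}\label{sec:num}

For UOT with $d=1$, put $\lambda=2/\gamma$, $a=\lambda+\Sigma_\alpha^{-1}$ and $b=\lambda+\Sigma_\beta^{-1}$. The construction in Lemma~\ref{lem:bis} gives $r_1=\lambda/\sqrt{ab}$ and $(PZ)(QZ)=1/(\sqrt{ab}-\lambda)$, so \eqref{eq:c} becomes
\[
(c^*)^2=\frac{c_\alpha c_\beta}{\sqrt{\Sigma_\alpha\Sigma_\beta}\,(\sqrt{ab}-\lambda)}\,
\exp\Bigl(-\frac{(m_\alpha-m_\beta)^2}{\gamma+2\Sigma_\alpha+2\Sigma_\beta}\Bigr).
\]
Take $\alpha=\N(-1,0.9^2)$ and $\beta=\N(1.2,0.6^2)$. For $\gamma=0.2,\,1,\,10,\,30$, the formula gives $c^*\approx0.373,\,0.474,\,0.819,\,0.927$. These agree with the values found by convex optimization in \cite[Table 1]{NGK26}.

\section{Conclusion}

UOT and UDC are the same problem on a vector space with two endpoint maps. Taking the moment-matched endpoint laws as references gives the Gaussian reduction. Taking the endpoint laws of a Gaussian on the bisecting subspace gives \eqref{eq:main}, from which existence, uniqueness and the optimal value can be read off. The nonsingularity of $A$ is used only to show that $r_i>0$, and controllability is never used.

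\end{document}
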